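# SGD Noise Recovers the Sparse Features of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andriushchenko et al. (2023) observed that SGD makes the features of a network sparse while the loss stays on a plateau. They conjectured that the noise does this by shrinking the columns of the Jacobian. We determine *which* features are selected. The inputs are an unknown mixture of independent sparse sources, and the labels are noise, possibly added to a linear function. We prove that one-pass SGD with a constant step size turns the ReLU neurons into detectors of individual sources. For whitened inputs it finds all the sources in polynomially many steps, so the noise performs independent component analysis. In a normalized two-layer network, almost all readout columns of the Jacobian reach their globally minimal norm. In a residual network with small branches, recovery holds at any fixed fraction of the largest stable step size, and the firing rate of a neuron moves from one half to that of its source. The proofs rest on a global convergence theorem for the rectified Hebbian rule.

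## 1 Introduction

Trained networks often have sparse activations and neurons tuned to single features of the input. One explanation is that the labels demand such features. The experiments of Andriushchenko, Varre, Pillaud-Vivien and Flammarion (2023) point to a second cause. When a large step size holds the loss at a constant level, the representation keeps changing: neurons align with each other and fire less often. These authors model the phase by label noise, and conjecture that the noise minimizes the $\ell_2$-norms of the columns of the Jacobian.

Shrinkage explains how noise can remove a feature. It leaves open whether noise can *find* one, and whether the surviving features say anything about the data. We study this question in a setting where the labels cannot be responsible. The inputs contain hidden sparse features, and no hidden neuron is needed to predict the labels. We show that SGD recovers the features anyway.

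### 1.1 Our Contributions

**Recovery of the hidden features.** For two ReLU architectures and whitened inputs, all but a vanishing fraction of the neurons align with single sources, and every source is found (Theorems 2 and 3). All weights are trained together with one constant step size. The result holds even when the labels are independent of the inputs, in which case population gradient descent never moves.

**The effective dynamics and its limit.** The fluctuations of the readout make each neuron follow a rectified Hebbian rule. We prove that this rule converges to the source with the largest initial overlap (Proposition 1). The proof uses an exact formula for the growth rate of each overlap.

**Small columns and sparse activations.** In the normalized network, the conjecture on Jacobian columns holds with global optimality. Yet for sparse sources these neurons become *more* active. With a skip connection, the same mechanism makes them rarely active.

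### 1.2 Related Work

Label noise is known to penalize the trace of the Hessian near minimizers (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). In diagonal linear networks this gives sparse predictors (HaoChen et al., 2021; Pillaud-Vivien et al., 2022). There the architecture supplies the basis in which the predictor is sparse, whereas here SGD must find the basis.

For other architectures, noise has been linked to the collapse of neurons (Chen et al., 2023; Liang et al., 2026), and flatness to sparse activations (Peng et al., 2026). The closest mechanism is that of Zhang et al. (2026), where oscillations of the second layer shrink the first layer of a linear network. Koplow et al. (2025) observe Hebbian and anti-Hebbian behaviour in regularized and noisy SGD. Maennel et al. (2020) show that random labels align weights with principal components. Whitened inputs have no preferred principal components, so the effect studied here is a different one.

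The idea that flatness can produce independent components goes back to Hochreiter and Schmidhuber (1999), who observed it in autoencoders with an explicit flatness penalty. To our knowledge, recovery of latent sources by the noise of supervised SGD has not been proved before.

Nonlinear Hebbian rules are classical models of sparse coding and independent component analysis (Hyvärinen and Oja, 1998; Brito and Gerstner, 2016). Global guarantees for a single unit usually concern cumulant objectives (Delfosse and Loubaton, 1995; Ge et al., 2015). Oja and Plumbley (2004) treat a rectified objective for uncentered nonnegative sources, with an orthogonality constraint between units. Our objective is imposed by the network and has neither form. We analyze it with the zero-bias identity (Goldstein and Reinert, 1997) for infinitely divisible laws (Arras and Houdré, 2019). The averaging step uses the classical corrector method (Benveniste et al., 1990).

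## 2 The Effective Dynamics of SGD on a Plateau: Recovery of Sparse Features

### 2.1 Background: Sparse Inputs and Noisy Labels

The input is $x=As\in\mathbb R^d$, where $d\ge2$ and $A$ is an unknown invertible dictionary with columns $A_i$. The sources $s_i$ are independent copies of

$$s_1=\gamma g+\sum_{k=1}^{N}J_k-p\,\mathbb EJ,\qquad \gamma^2+p\,\mathbb EJ^2=1. \tag{1}$$

Here $\gamma,p>0$, $g$ is standard normal, and $N$ is Poisson with mean $p$. The intensities $J_k>0$ are i.i.d. with all moments finite, and all these variables are independent. For small $p$, each feature is usually absent, and it is observed in Gaussian noise. The inputs are whitened exactly when $A$ is orthogonal.

The label is $y=\beta\cdot x+\xi$ with $|\beta|\le1$. The noise $\xi$ is independent of $x$, with mean zero, variance $\delta>0$ and all moments finite. Each SGD step uses a fresh sample, the loss $\frac12(h(x)-y)^2$ and the step size $\eta$. We write $\mathcal L$ for the population loss and $\sigma(t)=\max(t,0)$.

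The laws of $s_1$ and $\xi$ are fixed, and constants $c,C>0$ may depend on them. The constants $C_0,C_1$ are absolute, and $o(1)$ refers to $d\to\infty$.

### 2.2 The Effective Dynamics Is a Hebbian Rule

We begin with the heuristic that the Appendix makes rigorous. On the plateau, the readout fluctuates with a covariance close to a multiple of the identity. The gradient of the hidden weights is quadratic in the readout, so these fluctuations do not average to zero. The drift they leave is expressed through

$$F(w)=\tfrac12\mathbb E\,\sigma(w\cdot s)^2,\qquad G(w)=\nabla F(w)=\mathbb E[s\,\sigma(w\cdot s)].$$

The equation $\dot w=G(w)$ is the rectified Hebbian rule. To analyze it, let $Y\ge0$ be independent of $s$, with an atom of mass $\gamma^2$ at zero and density $p\,\mathbb E[J\mathbf 1_{J>t}]$ for $t>0$. Set

$$\varphi(w,t)=\mathbb P(w\cdot s+tY>0).$$

**Proposition 1.**

1. *For $w\neq0$, we have $G_i(w)=w_i\,\varphi(w,w_i)$. Moreover, $c\le\partial_t\varphi(w,t)\le C$ when $|w|=1$ and $|t|\le1$.*
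2. *If $w(0)$ has a unique largest coordinate $i$, and this coordinate is positive, then the solution of $\dot w=G(w)$ satisfies $w/|w|\to e_i$.*
3. *The maximizers of $F$ on the unit sphere are exactly $e_1,\dots,e_d$. Its minimizers are their negatives.*

Thus all coordinates grow at rates given by one increasing function of their values, and the largest coordinate keeps extending its lead.

### 2.3 Sparse Feature Learning

Let $\tau_*=C\sqrt d\log d$, with $C$ sufficiently large.

#### 2.3.1 A warm-up: normalized two-layer networks

Consider batch normalization with population statistics and no affine parameters:

$$h(x)=\sum_{j=1}^m a_j\,\sigma\Big(\frac{v_j\cdot x}{(\mathbb E(v_j\cdot x)^2)^{1/2}}\Big)=\sum_{j=1}^m a_j\,\sigma(w_j\cdot s),\qquad w_j=w(v_j):=\frac{A^\top v_j}{|A^\top v_j|}.$$

Start from $a=0$ and independent uniform unit vectors $v_j$. Take $\beta=0$, and add a small weight decay $\lambda>0$ on $a$ only. Its role is to keep $a$ bounded when neurons coincide. The initial point is stationary for the population loss, so all motion is due to the noise.

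**Theorem 2.**

1. *Let $A$ be orthogonal, $m\ge2d\log d$, $\lambda\le m^{-C_0}$ and $\eta\le\lambda^{C_0}$. Let $i(j)$ be the index of the smallest coordinate of $w_j$ at initialization. With probability $1-o(1)$, after $\lceil2\tau_*/(\eta^2\delta)\rceil$ steps, all but $o(m)$ neurons satisfy*
$$|w_j+e_{i(j)}|\le1/d,$$
*and every source occurs among these neurons.*
2. *Fix any $d$, $m$ and invertible $A$. There is a map $w_\infty$, defined almost everywhere on the sphere, with values in $\{-e_1,\dots,-e_d,\mathbf 1/\sqrt d\}$. Each $-e_i$ has positive probability, and together they have probability at least $1/2$. Given $\varepsilon>0$, take $\tau$ large, then $\lambda$ small, then $\eta$ small. After $\lceil2\tau/(\eta^2\delta)\rceil$ steps, with probability at least $1-\varepsilon$, every $w_j$ is within $\varepsilon$ of $w_\infty(v_j(0))$.*

The Jacobian column of $a_j$ has squared $L^2$-norm $2F(w_j)$. In the first case it falls from $\frac12+o(1)$ to within $O(1/d)$ of its global minimum, by Proposition 1. The limiting neuron is $\sigma(-s_i)$. It depends on one source, and fires when that source is absent.

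#### 2.3.2 Residual networks with large step sizes

Now distribute $m$ neurons arbitrarily among $L$ residual blocks:

$$z_0=x,\qquad z_l=z_{l-1}+\rho\sum_{j\in\text{block }l}u_j\,\sigma(v_j\cdot z_{l-1}),\qquad h(x)=a\cdot z_L .$$

Start from $a=0$, $u_j=0$, and independent $v_j$ uniform on the sphere of radius $\alpha$. There is no weight decay or normalization. Put $D=d-1+\mathbb Es_1^4$. For whitened inputs, $2/D$ is the mean-square stability threshold of SGD on the linear model $a\cdot x$.

**Theorem 3.** *Let $A$ be orthogonal and $\eta=\vartheta/d$, with $\vartheta\in(0,2)$ fixed. Let $m\ge2d\log d$, $0<\rho\le m^{-C_0}$ and $0<\alpha\le e^{-3\tau_*}/m$. Set*

$$\nu=\frac{\rho\,\eta^2\delta}{2-\eta D},\qquad T=\lceil\tau_*/\nu\rceil,\qquad i(j)=\arg\max_i A_i\cdot v_j(0).$$

1. **Loss stabilization.** *At each step $t\in[d\log d,T]$, we have $\mathcal L=\delta/(2-\vartheta)+o(1)$ with probability $1-o(1)$.*
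2. **Feature recovery.** *With probability $1-o(1)$, at step $T$ all but $o(m)$ neurons satisfy*
$$\Big|\frac{v_j}{|v_j|}-A_{i(j)}\Big|\le\frac1d,\qquad\Big|\frac{u_j}{|u_j|}+A_{i(j)}\Big|\le\frac1d,$$
*and every column of $A$ occurs among these neurons.*
3. **Sparse activations.** *Each of these neurons fires with probability $\frac12+o(1)$ at initialization, and with probability $\mathbb P(s_1>0)+o(1)$ at step $T$.*

For $\rho=m^{-C_0}$, the number of steps is polynomial in $m$. If the intensities are constant and $p<1$, then $\mathbb P(s_1>0)\to1-e^{-p}$ as $\gamma\to0$. So for $p=0.1$ and small $\gamma$, the firing rate drops from about 50% to about 10%. The progress per step is $\nu\approx\rho\eta^2\mathcal L$, which is proportional to the height of the plateau.

## 3 Conclusions and Insights from the Training Dynamics

**The noise trains an autoencoder.** For one block, the squared norms of the readout columns of the Jacobian sum to

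$$\mathbb E|x+\rho U\sigma(Vx)|^2=d+2\rho\sum_j u_j\cdot\mathbb E[x\,\sigma(v_j\cdot x)]+O(\rho^2).$$

This is the reconstruction error of an autoencoder with decoder $-\rho U$. The limit dynamics (6) is the gradient flow of its first-order term. To shrink the Jacobian, the block must cancel its input, which requires learning how the input is built.

**The architecture sets the sign.** A normalized neuron shrinks the Jacobian by having a small output. A residual neuron does so by capturing as much of the input as it can. Both find the sources, but only the second becomes rarely active. Small Jacobian columns therefore do not imply sparse activations.

**What is not proved.** We do not prove the conjecture for arbitrary networks, and we make no claim about test error. Our labels have no nonlinear signal, and our sources are identically distributed and no more numerous than the dimensions. Theorem 2 has features of order one, but needs a polynomially small step size. Theorem 3 allows large steps, but needs an initialization of size $e^{-\tilde O(\sqrt d)}$ and ends while the branches are still small. We have not optimized the polynomial exponents.

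## References

- Andriushchenko, Varre, Pillaud-Vivien, Flammarion. SGD with large step sizes learns sparse features. ICML 2023.
- Arras, Houdré. *On Stein's Method for Infinitely Divisible Laws with Finite First Moment.* Springer, 2019.
- Benveniste, Métivier, Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.
- Blanc, Gupta, Valiant, Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT 2020.
- Brito, Gerstner. Nonlinear Hebbian learning as a unifying principle in receptive field formation. PLoS Computational Biology, 2016.
- Chen, Kunin, Yamamura, Ganguli. Stochastic collapse. arXiv:2306.04251, 2023.
- Damian, Ma, Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS 2021.
- Delfosse, Loubaton. Adaptive blind separation of independent sources: a deflation approach. Signal Processing, 1995.
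- Ge, Huang, Jin, Yuan. Escaping from saddle points. COLT 2015.
- Goldstein, Reinert. Stein's method and the zero bias transformation with application to simple random sampling. Annals of Applied Probability, 1997.
- HaoChen, Wei, Lee, Ma. Shape matters. COLT 2021.
- Hochreiter, Schmidhuber. Feature extraction through LOCOCODE. Neural Computation, 1999.
- Hyvärinen, Oja. Independent component analysis by general nonlinear Hebbian-like learning rules. Signal Processing, 1998.
- Koplow, Poggio, Ziyin. Emergence of Hebbian dynamics in regularized non-local learners. Preprint, 2025.
- Li, Wang, Arora. What happens after SGD reaches zero loss? ICLR 2022.
- Liang, Jacobs, Montúfar. Implicit bias of SGD in multivariate ReLU networks: effective width collapse. arXiv:2607.03613, 2026.
- Maennel et al. What do neural networks learn when trained with random labels? NeurIPS 2020.
- Oja, Plumbley. Blind separation of positive sources by globally convergent gradient search. Neural Computation, 2004.
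- Peng, Zhang, Qi, Gao, Shi. Towards the connection between activation sparsity and flat minima. arXiv:2605.25612, 2026.
- Pillaud-Vivien, Reygner, Flammarion. Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation. COLT 2022.
- Shub. *Global Stability of Dynamical Systems.* Springer, 1987.
- Zhang, Zhou, Wang, Han, Huang, Suzuki, Yan. On the learning dynamics of two-layer linear networks with label noise SGD. arXiv:2603.10397, 2026.

# Appendix

Section A proves Proposition 1 and a version of it that tolerates errors. Section B compares a stochastic recursion with an ODE. Sections C and D prove Theorems 2 and 3.

We write $\|\cdot\|_k$ for the $L^k$-norm and $\mathbb E_t$ for expectation given the first $t$ steps. Independence gives $\|n\cdot s\|_k\le C_k|n|$ for every vector $n$. We decompose $s=\gamma g+s'$, where $g$ is a standard Gaussian vector. When $A$ is orthogonal, rotation equivariance lets us take $A=I$.

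## A The Rectified Hebbian Rule

**Proof of Proposition 1(1).** Let $f$ be Lipschitz. Gaussian integration by parts and the Mecke formula for the Poisson sum give

$$\mathbb E[s_1f(s_1)]=\gamma^2\,\mathbb Ef'(s_1)+p\,\mathbb E\big[J\big(f(s_1+J)-f(s_1)\big)\big]=\mathbb Ef'(s_1+Y),$$

where $J$ is an independent intensity. Applying this to $s_i\mapsto\sigma(w\cdot s)$, conditionally on the other sources, gives the formula for $G_i$.

Let $k_\gamma$ be the density of $\mathcal N(0,\gamma^2)$. For $|w|=1$, the variable $w\cdot s$ has density $f_w(t)=\mathbb Ek_\gamma(t-w\cdot s')$. By Chebyshev's inequality,

$$\tfrac34k_\gamma(|t|+2)\le f_w(t)\le k_\gamma(0). \tag{2}$$

Hence $\partial_t\varphi(w,t)=\mathbb E[Yf_w(-tY)]\in[c,C]$ for $|t|\le1$. ∎

We record three further facts, with constants independent of $d$.

**(P1)** The function $\varphi$ is smooth for $w\ne0$ and homogeneous of degree zero in $(w,t)$. Its first two derivatives have operator norm at most $C$ when $|w|=1$ and $|t|\le1$.

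Indeed, $\varphi$ is the expectation of the normal distribution function evaluated at $(w\cdot s'+tY)/(\gamma|w|)$. The first and second derivatives of this argument along unit directions are bounded in $L^2$.

**(P2)** The matrix $M(w)=\nabla G(w)=\mathbb E[ss^\top\mathbf 1_{w\cdot s>0}]$ satisfies $G(w)=M(w)w$ and $cI\preceq M(w)\preceq I$. It is $C$-Lipschitz on the sphere, and

$$(M(w)n)_i=\varphi(w,w_i)\,n_i+w_i\,\mathrm D\varphi(w,w_i)[n,n_i]. \tag{3}$$

Equation (3) is the derivative of the formula for $G_i$. Differentiating again and using (P1) gives $|\mathrm D^2G_i[n,n']|\le C(|n_i|+|n_i'|+|w_i|)$ for unit $w,n,n'$. This proves the Lipschitz bound. For unit $n$, (2) gives $n^\top Mn\ge t^2(c-Ct)$ for every $t>0$, which proves the lower bound.

**(P3)** For $|w|=1$, $t\le1/2$ and $k\ge0$,
$$\mathbb E\big[|s|^k\mathbf 1\{|w\cdot s|\le t|s|\}\big]\le C_k\,d^{(k+1)/2}\,t.$$

To see this, let $s^\perp$ be the projection of $s$ on $w^\perp$. On the event, $|s|\le2|s^\perp|$. Given $s'$ and $s^\perp$, the variable $w\cdot s$ has density at most $k_\gamma(0)$.

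**Proof of Proposition 1(2).** Take $i=1$ and define

$$R=\frac{|(w_2,\dots,w_d)|}{w_1},\qquad Q=\frac{\max(0,w_2,\dots,w_d)}{w_1}<1,\qquad\Psi=\frac R{1-Q}.$$

Coordinates keep their signs along the flow. For $k\ge2$ with $w_k\ne0$, part 1 gives

$$\frac{d}{d\tau}\log\frac{|w_k|}{w_1}=\varphi(w,w_k)-\varphi(w,w_1)\le-\frac{c\,(1-Q)}{\sqrt{1+R^2}}. \tag{4}$$

So $R$ and $Q$ both decay at least at this logarithmic rate. Since $(\log\Psi)'=(\log R)'+Q'/(1-Q)$, we obtain, for almost every $\tau$,

$$\Psi'\le-\frac{c\,\Psi}{\sqrt{1+R^2}}. \tag{5}$$

As $R$ is nonincreasing and $R\le\Psi$, it follows that $R\to0$. ∎

**Proof of Proposition 1(3).** At a critical point of $F$ on the sphere, $\varphi(w,w_i)$ takes a single value $\mu$ on the support of $w$. By strict monotonicity, all nonzero coordinates are equal. There are therefore finitely many critical points. At each one, the spherical Hessian is $M(w)-\mu I$ on $w^\perp$.

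If two coordinates $w_i=w_j$ are positive, take $n=e_i-e_j$. Then (3) gives $n^\top(M-\mu I)n=2w_i\,\partial_t\varphi>0$. If the nonzero coordinates are negative and some $w_k=0$, then $e_k^\top(M-\mu I)e_k=\varphi(w,0)-\mu>0$. Thus every critical point other than $e_1,\dots,e_d$ and $-\mathbf 1/\sqrt d$ has a positive Hessian eigenvalue.

On the sphere, $F(w)+F(-w)=1/2$. Exchangeability then gives $F((e_1-e_2)/\sqrt2)=1/4$. The direction of the Hebbian flow follows spherical gradient ascent on $F$, and from this point it converges to $e_1$. Hence $F(e_1)>1/4$.

This shows that $\mathbb E\sigma(s_1)^2>1/2$ for every law of the form (1). The variable $\sum_i s_i/\sqrt d$ has such a law, with rate $pd$ and intensities $J/\sqrt d$. Therefore $F(-\mathbf 1/\sqrt d)<1/4$, and the $e_i$ are the maximizers. The identity $F(w)+F(-w)=1/2$ gives the minimizers. ∎

An *$\epsilon$-orbit* of an ODE is a curve that solves it on consecutive intervals of lengths in $[1/2,4]$, with jumps of relative size at most $\epsilon$ between them. The last interval may be shorter.

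**Lemma 4.** *Let $d$ be large, and let $w$ be a $d^{-7}$-orbit of $\dot w=G(w)$ starting in*
$$\mathcal D=\{w_1>0,\ Q<1,\ R\le\sqrt d,\ \Psi\le d\}.$$
*Then $R(w(\tau))\le d^{-2}$ for $\tau\ge C\sqrt d\log d$.*

*Proof.* Since $Q\le R$, we have $1-Q\ge1/(1+d)$ on $\mathcal D$. By (4) and (5), a full interval multiplies $R$ by at most $e^{-cd^{-3/2}}$ and $\Psi$ by at most $e^{-c/\sqrt d}$. A jump changes $R$ and $Q$ by at most $Cd^{-6}$, and hence $\Psi$ by at most $Cd^{-3}$. So the orbit stays in $\mathcal D$, and
$$R\le\Psi\le Cd\,e^{-c\tau/\sqrt d}+Cd^{-5/2}.\qquad∎$$

Call a unit vector *typical* if:

- $\|w\|_\infty\le3\sqrt{(\log d)/d}$;
- its largest coordinate is at least $2/\sqrt d$;
- its largest coordinate exceeds the second largest by at least $1/(2\sqrt d\log d)$.

A uniform unit vector is typical with probability $1-o(1)$. Only the last condition needs comment. Given that the second largest of $d$ standard normals equals $t$, the largest is a normal conditioned to exceed $t$. Its density is at most $1+|t|$. So a gap below $1/\log d$ has probability $O((\log d)^{-1/2})$.

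After relabeling, a typical vector has $R\le\sqrt d/2$ and $1-Q\ge(6\log^{3/2}d)^{-1}$, so it lies in $\mathcal D$.

Among $m\ge2d\log d$ independent uniform vectors, all but $o(m)$ are typical with probability $1-o(1)$, by Markov's inequality. The probability that some index is the largest coordinate of no typical vector is at most $d\,e^{-(1-o(1))m/d}=o(1)$. In Theorems 2(1) and 3 it therefore suffices to treat typical neurons.

## B Comparison with an ODE

**Lemma 5.** *Let $0<\nu\le1$ and $N=\lceil1/\nu\rceil$. Let $\theta_t,Z_t$ be adapted, and let $\varsigma$ be a stopping time. Let $\bar\theta$ solve $\bar\theta'=f(\bar\theta)$ from $\theta_0$, where $f$ is $C$-Lipschitz on a set containing both trajectories. Put*
$$\Delta_t=(\theta+Z)_{t+1}-(\theta+Z)_t-\nu f(\theta_t).$$
*Suppose that $\nu|f(\theta_0)|\le\zeta$ and that, over these $N$ steps,*
$$\|\mathbf 1_{t<\varsigma}\Delta_t\|_2\le\zeta\nu^{1/2},\qquad\|\mathbf 1_{t<\varsigma}\mathbb E_t\Delta_t\|_2\le\zeta\nu,\qquad\|\mathbf 1_{t\le\varsigma}Z_t\|_4\le\zeta\nu^{1/4}.$$
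*Then $\big\|\max_{t\le N\wedge\varsigma}|\theta_t-\bar\theta(t\nu)|\big\|_2\le C'\zeta$, where $C'$ depends only on $C$.*

*Proof.* Split the stopped sums of $\Delta_t$ into a martingale and a predictable part. Their maxima have $L^2$-norms at most $2\sqrt{N\nu}\,\zeta$ and $N\nu\zeta$, the first by Doob's inequality. The maximum of $|Z_t|$ has $L^4$-norm at most $((N+1)\nu)^{1/4}\zeta$. Replacing $\int f(\bar\theta)$ by its Riemann sum costs $O(\nu|f(\theta_0)|)$. Since $N\nu\le2$, the discrete Gronwall inequality concludes the proof. ∎

We call $N$ consecutive steps a *window*.

## C Normalized Two-Layer Networks: Proof of Theorem 2

Here constants may also depend on the condition number of $A$. Let $\Phi=(\sigma(w_j\cdot s))_{j\le m}$ and $r=a\cdot\Phi-\xi$. The updates are

$$a^+=a-\eta(r\Phi+\lambda a),\qquad v_j^+=v_j-\eta\,r\,a_j\mathbf 1_{w_j\cdot s>0}\,\mathrm Dw(v_j)^\top s.$$

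The increment of $v_j$ is orthogonal to $v_j$, so $|v_j|\ge1$ at all times. On this set, $w$ and $\mathrm Dw$ are bounded and Lipschitz.

**Step 1: size of the readout.** Let $\Lambda=1+|a|^2/\eta$. For $\eta\le c\lambda/m^2$, the update gives

$$\mathbb E_t[\Lambda^+-\Lambda]\le-\eta\lambda\Lambda+C\eta m,\qquad\mathbb E_t|\Lambda^+-\Lambda|^k\le C_k\big((\eta m\Lambda)^k+(\eta m\Lambda)^{k/2}\big).$$

By the binomial formula, for $\eta\le c_k\lambda/m^2$,
$$\mathbb E_t(\Lambda^+)^k\le(1-\eta\lambda/2)\Lambda^k+C_k\,\eta m\,\Lambda^{k-1}.$$
Hence $\sup_t\mathbb E\Lambda_t^k\le C_k(m/\lambda)^k$.

Write $\mathcal O(b)$ for a quantity whose $L^k$-norm is at most $C(dm/\lambda)^{C_1}b$, for the finitely many $k$ that we use. The exponent $C_1$ may increase from line to line. With $V=(v_j)_j$, we have $a=\mathcal O(\eta^{1/2})$ and $V^+-V=\mathcal O(\eta^{3/2})$.

**Step 2: the corrector.** Define

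$$H=\mathbb E\Phi\Phi^\top,\qquad H_\lambda=H+\lambda I,\qquad\mathcal A(X)=H_\lambda X+XH_\lambda,$$
$$B_j=\mathbb E[\mathbf 1_{w_j\cdot s>0}\,s\Phi^\top],\qquad\Gamma_j(X,V)=\mathrm Dw(v_j)^\top B_jXe_j .$$

Then

$$\mathbb E_t[V^+-V]=-\eta\,\Gamma(aa^\top,V),\qquad\mathbb E_t[a^+a^{+\top}-aa^\top]=-\eta\,\mathcal A(aa^\top)+\eta^2\delta H+\mathcal O(\eta^3).$$

Set $Z=-\Gamma(\mathcal A^{-1}(aa^\top),V)=\mathcal O(\eta)$. This expression is linear in $aa^\top$. Its coefficients are bounded and Lipschitz in $V$, with constants polynomial in $dm/\lambda$. Here we use $\|\mathcal A^{-1}\|\le1/(2\lambda)$, and (P3) for the indicator in $B_j$. The change of $V$ therefore contributes $\mathcal O(\eta^{5/2})$ to $Z^+-Z$.

Since $\mathcal A^{-1}(H)=\frac12HH_\lambda^{-1}$, we obtain, with $\nu=\eta^2\delta/2$,

$$\mathbb E_t[(V+Z)^+-(V+Z)]=-\nu\,\Gamma(HH_\lambda^{-1},V)+\mathcal O(\eta^{5/2}).$$

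Cauchy–Schwarz gives $|B_jn|^2\le n^\top Hn$. Hence $|B_j(I-HH_\lambda^{-1})e_j|\le\sqrt\lambda$, even when $H$ is singular. Also $B_je_j=G(w_j)$.

Lemma 5 now applies in every window, without stopping, with

$$f_j(V)=-\nabla_{v_j}F(w(v_j)),\qquad\zeta=C\sqrt{m\lambda}+C(dm/\lambda)^{C_1}\sqrt\eta .$$

In this limit the neurons decouple and keep their norms. Each performs gradient ascent on $F(-w(v))=\frac12-F(w(v))$.

**Step 3: orthogonal $A$.** There are at most $d$ windows. For $C_0$ large, Chebyshev's inequality shows that, with probability $1-o(1)$, the error in every window is at most $d^{-9}$. On this event, $|v_j|^2\in[1,2]$ throughout.

Along the ODE, $-w_j$ follows the direction of the Hebbian flow at speed $|v_j|^{-2}$. After this change of time, the ODE pieces give the directions of a $d^{-7}$-orbit. Lemma 4 applies to every neuron for which $-w_j(0)$ is typical. This proves part 1.

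**Step 4: general $A$.** The map $v\mapsto-w(v)$ is a diffeomorphism of the sphere. So $F(-w(v))$ has finitely many critical points, classified in Section A, and each gradient trajectory converges to one of them. Let $w_\infty(v)$ be the limit of $w$ along the trajectory from $v$.

By the center-stable manifold theorem (Shub, 1987), the points attracted to an equilibrium with a positive eigenvalue form a null set. Thus $w_\infty$ takes the stated values almost everywhere. Each $-e_i$ corresponds to an isolated maximum, so its basin contains an open set.

The symmetry $v\mapsto-v$ shows that $F(-w(v))\ge1/4$ with probability at least $1/2$. From such a point the limit cannot be $w=\mathbf 1/\sqrt d$, where the value is below $1/4$.

Choose $\tau$ so that, with probability $1-\varepsilon/2$, all $m$ trajectories are within $\varepsilon/2$ of their limits at time $\tau$. We can make $\zeta$ arbitrarily small by choosing $\lambda$ and then $\eta$. Lemma 5 and Gronwall's inequality over at most $\tau+1$ windows finish the proof. ∎

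## D Residual Networks: Proof of Theorem 3

Here constants may also depend on $\vartheta$, and $d$ is large. We show that each neuron $\theta=(u,v)$ follows

$$\dot u=-M(v)v,\qquad\dot v=-M(v)u. \tag{6}$$

We use the following lemma, proved at the end of the section.

**Lemma 6.** *Let $\theta$ be a $d^{-8}$-orbit of (6) on a time interval of length at most $d$, starting from $(0,w_0)$ with $|w_0|=1$. Then $|u|\le\frac32|v|$ and $|\theta(\tau)|\le e^{2\tau}$. If $w_0$ is typical with largest coordinate $i$, then $v/|v|$ and $-u/|u|$ are within $1/(2d)$ of $e_i$ for $\tau\ge\tau_*$.*

Let $\varsigma$ be the first step at which one of the following occurs:

- $\sum_j|\theta_j|^2>1$;
- $|u_j|>2|v_j|$ for some $j$;
- some $|\theta_j|$ has changed by a factor larger than 10 within the current window.

Put $b=a-\beta$, $r_0=b\cdot x-\xi$ and $\Lambda=1+|b|^2$. Before $\varsigma$, multiplying the Lipschitz constants of the blocks gives

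$$|z_l-x|\le2\rho|x|,\qquad|\partial h/\partial z_l-a|\le2\rho|a|. \tag{7}$$

**Step 1: the readout.** By (7), we have $b^+=b-\eta r_0x$ up to an error of at most $C\eta\rho(|a||x|+|\xi|)|x|$. For symmetric $X$, independence of the sources gives

$$\mathcal K(X):=\mathbb E[(x^\top Xx)\,xx^\top]=(\operatorname{tr}X)I+2X+(\mathbb Es_1^4-3)\operatorname{diag}X.$$

This operator is self-adjoint. Its largest eigenvalue is $D$, with eigenvector $I$. Hence $\mathcal B=2\,\mathrm{Id}-\eta\mathcal K$ has an inverse of norm at most $C$. Set $c_*=\eta\delta/(2-\eta D)$. Before $\varsigma$,

$$\mathbb E_t[b^+-b]=-\eta b,\qquad\mathbb E_t[b^+b^{+\top}-bb^\top]=-\eta\,\mathcal B(bb^\top-c_*I), \tag{8}$$

up to errors of at most $Cd^{C_1}\rho\Lambda$. Taking the trace, and taking $C_0$ large,

$$\mathbb E_t[\Lambda^+-\Lambda]=-\eta(2-\eta D)(|b|^2-c_*d)+O(\eta^2\Lambda).$$

Since $\eta|x|^2$ has bounded moments, we also have $\mathbb E_t|\Lambda^+-\Lambda|^k\le C_k(\eta\Lambda)^k$. The binomial formula gives $\mathbb E_t(\Lambda^+)^k\le(1-c\eta)\Lambda^k+C_k\eta$ for each fixed $k$. Similarly, $W=|b|^2-c_*d$ satisfies $\mathbb E_t(W^+)^2\le(1-c\eta)W^2+C\eta^2\Lambda^2$. Therefore

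$$\sup_t\mathbb E[\mathbf 1_{t\le\varsigma}\Lambda_t^k]\le C_k,\qquad\mathbb E[\mathbf 1_{t\le\varsigma}W_t^2]\le Ce^{-c\eta t}+C\eta. \tag{9}$$

**Step 2: the corrector.** Fix a neuron and a window that starts before $\varsigma$. Divide $\theta$ by its norm at the start of the window. Write $\mathcal O(\epsilon)$ for a quantity whose $L^k$-norm on $\{t<\varsigma\}$ is at most $Cd^{C_1}\epsilon$, for the finitely many $k$ that we use. By (9), $\theta^+-\theta=\mathcal O(\rho)$.

Let $\chi$ be a smooth function of $|u|/|v|$, equal to 1 on $[0,2]$ and to 0 on $[3,\infty]$. Define

$$\Gamma(X,\theta)=\chi\cdot\big(XM(v)v,\ M(v)X^\top u\big).$$

By (P2), this map is $C\|X\|$-Lipschitz in $\theta$.

In the update of $\theta$, replace every $z_l$ by $x$ and every $\partial h/\partial z_l$ by $a$. The increment becomes

$$-\eta\rho\,r_0\big(\sigma(v\cdot x)\,a,\ (a\cdot u)\mathbf 1_{v\cdot x>0}\,x\big).$$

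By (7), the indicator changes only if $|v\cdot x|\le2\rho|v||x|$. So (7) and (P3) show that the replacement changes the conditional mean by $\mathcal O(\rho^2)$. Thus

$$\mathbb E_t[\theta^+-\theta]=-\eta\rho\,\Gamma(ab^\top,\theta)+\mathcal O(\rho^2).$$

Let $P(b)=\mathcal B^{-1}(bb^\top)+\beta b^\top$. By (8),
$$\mathbb E_t[P(b^+)-P(b)]=-\eta(ab^\top-c_*I)+\mathcal O(\rho).$$

Set $Z=-\rho\,\Gamma(P(b),\theta)$. Both $Z$ and $Z^+$ are $\mathcal O(\rho)$, and the change of $\theta$ contributes $\mathcal O(\rho^2)$ to their difference. Since $\nu=\eta\rho c_*$,

$$\mathbb E_t[(\theta+Z)^+-(\theta+Z)]=-\nu\,\Gamma(I,\theta)+\mathcal O(\rho^2).$$

As $\nu$ is of order $\rho/d^2$, Lemma 5 applies with $f=-\Gamma(I,\cdot)$ and $\zeta=Cd^{C_1}\sqrt\rho$. Where $\chi=1$, this vector field is that of (6).

**Step 3: conclusion.** There are at most $md$ pairs of a neuron and a window. For $C_0$ large, with probability $1-o(1)$, all their relative errors are at most $d^{-9}$, up to and including step $T\wedge\varsigma$.

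On this event, the ODE pieces of each neuron form a $d^{-8}$-orbit. By induction over the windows, Lemma 6 shows that the cutoff stays inactive. It also gives $|u_j|<2|v_j|$ and $\sum_j|\theta_j|^2\le Cm\alpha^2e^{4\tau_*}<1$. Within a window, (6) changes a norm by a factor of at most $e^2<10$. No stopping condition can therefore hold, and $\varsigma>T$.

Part 2 now follows from Lemma 6 and the count of typical neurons in Section A.

For part 1, (7) gives $\mathcal L=\frac12(\delta+|b|^2)+O(d\rho\Lambda)$. We conclude by (9), since $c_*d\to\vartheta\delta/(2-\vartheta)$.

For part 3, the initial value follows from the Berry–Esseen theorem, because $\|w_0\|_\infty\to0$. At step $T$, the neuron's indicator differs from $\mathbf 1_{s_{i(j)}>0}$ only if $|s_{i(j)}|\le(1/d+2\rho)|s|$. By (P3), this has probability $O(d^{-1/2})$. ∎

**Proof of Lemma 6.** Let $\epsilon=d^{-8}$, $n=v-u$ and $q=v+u$. Between jumps,
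$$\dot n=M(v)n,\qquad\dot q=-M(v)q,$$
and $n\cdot q$ is constant. By (P2), both $|q|/|n|$ and $|n\cdot q|/|n|^2$ decay at rate at least $2c$. The ratios $|q|/|n|$ and $n\cdot q/|n|^2$ start at 1, and a jump changes them by at most $C\epsilon$. Hence

$$|q|/|n|\le e^{-2c\tau}+C\epsilon,\qquad n\cdot q\ge-C\epsilon|n|^2. \tag{10}$$

Since $2v=n+q$ and $|u|^2=|v|^2-n\cdot q$, we get $|v|\ge|n|/3$ and $|u|\le\frac32|v|$. The growth bound follows from $|\dot\theta|\le|\theta|$.

*The initial phase preserves the leader.* Let $w_0$ be typical, with largest coordinate 1. By (3) and the homogeneity of $\varphi$, the pair $(-u_i,v_i)$ solves a linear equation with matrix

$$S_i=\begin{pmatrix}0&\varphi_i\\\varphi_i&\omega_i\end{pmatrix},\qquad\varphi_i=\varphi(v,v_i),\qquad\omega_i=-\mathrm D\varphi(v,v_i)[q,q_i].$$

Define $S_0$ in the same way, with $\varphi_0=\varphi(v,0)$ and $\omega_0=-\mathrm D\varphi(v,0)[q,0]$. By (P1) and (10),

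$$\|S_i-S_0\|\le C\|\theta\|_\infty/|\theta|,\qquad\int|\omega_0|\,d\tau\le C.$$

The symmetric matrix $S_0-\varphi_0I$ has largest eigenvalue at most $|\omega_0|$, so its forward propagator has norm at most $C$. Its off-diagonal entries are positive, so it takes $(0,1)$ to a vector with nonnegative entries. The sum $\mu(\tau)$ of these entries satisfies $|\dot\mu|\le|\omega_0|\mu$. Thus $\mu\in[c,C]$.

Let $\psi_i=e^{-\int_0^\tau\varphi_0}(-u_i,v_i)$ and consider $\tau\le\log^2d+4$. As long as $\|\theta\|_\infty/|\theta|\le d^{-2/5}$, Duhamel's formula and Gronwall's inequality give $|\psi|\le C$. Applied to each coordinate, they then give

$$|\psi_i|\le C|w_{0,i}|+d^{-7},\qquad e^{-\int_0^\tau\varphi_0}\,n_i=\mu(\tau)\,w_{0,i}\big(1+O(d^{-1/3})\big)+O(d^{-7}). \tag{11}$$

These estimates imply $|\psi|\ge c$ and $\|\theta\|_\infty/|\theta|\le C\sqrt{(\log d)/d}$. The assumed bound therefore cannot fail on this interval.

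*The Hebbian phase.* Let $\tau_0$ be the first endpoint of an interval after $\log^2d$. By (11) and the margins in the definition of a typical vector, $n(\tau_0)\in\mathcal D$. From then on, (10) gives $|q|\le C\epsilon|n|$. By (P2),

$$\dot n=M(n+q)\,n=G(n)+O(\epsilon|n|).$$

Gronwall's inequality on each interval shows that $n$ stays within relative distance $C\epsilon$ of a $C\epsilon$-orbit of the Hebbian flow. By Lemma 4, $n/|n|$ is within $Cd^{-2}$ of $e_1$ for $\tau\ge\tau_*$. The same holds for the directions of $2v=n+q$ and $-2u=n-q$. ∎
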